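# Efficient Scene-conditioned Counterfactuals from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Video Causal Understanding with Scene-conditioned Counterfactuals* asserts that a cross-fitted estimator of a retrospective counterfactual mean is asymptotically linear, normal and semiparametrically efficient. We give a short proof from one algebraic identity. Substituting the fitted nuisance functions yields the expansion of the estimator. Substituting a perturbed regression with the unperturbed weight yields the efficient influence function. The printed theorem miscenters that function and is false as written. We prove the corrected theorem at the original rates, without a bound on the weights, and recover the printed limit when the probability of the factual event is known.

## 1 Introduction

A retrospective counterfactual asks how a recorded episode would have ended under another action. The source paper, cited as VCU, estimates such a quantity by adding weighted residuals to a regression prediction. Its main result, Proposition A.3, claims efficiency when the regression and the weight are both learned at rate $o_P(n^{-1/4})$.

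Suppose, for example, that a button is pressed and a door opens. The estimator averages, over matching episodes, the predicted outcome without the press. It then corrects this average using episodes in which nobody pressed. The corrected average has the right population value if the regression is right, and also if the weight is right.

Existing efficiency proofs for such estimators have two parts. One expands the estimator. The other differentiates the target, through likelihood scores or through a second-order expansion involving perturbations of both nuisance functions.

Our observation is that double robustness already does the second job. Take the regression from a perturbed law and the weight from the original law. The resulting estimating function has one correct ingredient under each law, so both of its means are known. Their difference is an exact formula for the change in the target.

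This note makes three contributions:

1. It proves the influence function formula, asymptotic linearity and efficiency from one identity. The entire argument is Appendix A.2.
2. It corrects the statement in VCU and shows by counterexample that the corrections are needed.
3. It shows that a convergence condition used without proof in VCU holds automatically for bounded outcomes and predictions, and can be dropped under finite fourth moments.

## 2 Related Works

**Retrospective targets: scores and tangent spaces.** The closest result is due to Tian & Wu (2024, Theorems 1(b) and 4). They treat the probability of necessity under conditionally independent potential outcomes, which is the present problem with a binary outcome and no video or co-actions. Their influence function has the correct centering. Following Hahn (1998), they factor the likelihood, describe the tangent space and verify the derivative term by term. VCU instead applies formal derivative rules involving indicators of individual scene values. Our proof needs neither calculation and applies to arbitrary scene spaces.

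**Double robustness: product remainders and derivatives.** The product form of the bias is well known; see Rotnitzky et al. (2021), who also use it to differentiate a target one nuisance at a time in a variation-independent parametrization. Kennedy (2024) obtains pathwise derivatives from a von Mises expansion whose remainder has derivative zero. Chen et al. (2026) derive pathwise differentiability from Neyman orthogonality in general. Our substitution is an exact version of this principle for the present target. The weight under the perturbed law never appears, so it need not be computed, bounded or differentiated.

**Cross-fitting: expansions and normalizers.** Conditioning on the training folds and applying a second-moment bound is standard (Schick, 1986; Chernozhukov et al., 2018). So is the three-term expansion in our identity, used for example by Chernozhukov et al. (2023) with a bounded weight. We claim neither as new. Kormos & van der Vaart (2026) handle estimated normalizers for a broad class of targets by Taylor expansion. Here it suffices to multiply through by the normalizer.

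## 3 Problem Formulation

This section fixes the target and the estimator, and compares our hypotheses with those of VCU.

**Problem setup.** We observe $n$ independent copies of $Z=(S,V,A^i,A^{-i},Y)\sim P$: the scene, video, target action, co-actions and outcome. As in VCU's estimator, $S$ is available for each episode. Fix a factual episode $(y_0,a_0,a^{-i},v)$ and an alternative action $a'\ne a_0$. Put

$$
F=\mathbb I\{Y=y_0,A^i=a_0,A^{-i}=a^{-i},V=v\},\qquad
D=\mathbb I\{A^i=a',A^{-i}=a^{-i}\}.
$$

Thus $FD=0$. We write $Pu$ for expectation, $\mathbb P_n$ for the sample average, and $\|u\|_D^2=P[Du^2]$. This norm is a constant multiple of the one in VCU's rate conditions.

**Event-level objective.** With the convention $0/0=0$, define

$$
e=PF,\qquad \mu(S)=\mathbb E[Y\mid S,D=1],\qquad
f(S)=\frac{\mathbb E[F\mid S]}{\mathbb E[D\mid S]},\qquad \gamma=\frac fe .
$$

When $V\perp\!\!\!\perp(Y,A^i,A^{-i})\mid S$, factoring the numerator and cancelling $P(A^{-i}=a^{-i}\mid S)$ shows that $f$ is the transport weight in VCU's Equation 4. The target is

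$$
\psi=\mathbb E[\mu(S)\mid F=1].
$$

Appendix A.1 identifies it with the counterfactual mean. The correct influence function $\phi$ and the function $\phi_0$ printed in VCU are

$$
\phi=\frac{F(\mu-\psi)+Df(Y-\mu)}{e},\qquad
\phi_0=\frac{F\mu+Df(Y-\mu)}{e}-\psi=\phi+\frac{\psi}{e}(F-e). \tag{1}
$$

**Estimator.** Split the sample into a fixed number of folds of sizes $n_k\asymp n$, with fold averages $\mathbb P_k$. Train $\hat\mu_k$ and $\hat f_k$ outside fold $k$. Let $\hat e_k$ estimate $e$, possibly from the whole sample, and set $\hat\gamma_k=\hat f_k/\hat e_k$. The cross-fitted estimator in VCU's Equation 5 is

$$
\hat\psi=\sum_k\frac{n_k}{n}\hat\psi_k,\qquad
\hat\psi_k=\frac{\mathbb P_k[F\hat\mu_k+D\hat f_k(Y-\hat\mu_k)]}{\hat e_k}. \tag{2}
$$

For functions $m,w$ of the scene, let

$$
H(m,w)=F(m-\psi)+Dw(Y-m),\qquad \Delta_k=H(\hat\mu_k,\hat f_k)-H(\mu,f).
$$

**Assumptions.** Moments under $P$ hold the fitted functions fixed.

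**Assumption 3.1** (Well-posedness). *We have $e>0$, and $\mathbb E[D\mid S]>0$ almost surely on $\{\mathbb E[F\mid S]>0\}$. The quantities $P|Y|$, $P|F\mu|$, $P\phi^2$ and $\|\gamma\|_D$ are finite.*

**Assumption 3.2** (Rates). *For every $k$, each of $\|\hat\mu_k-\mu\|_D$, $\|\hat\gamma_k-\gamma\|_D$ and $|\hat e_k-e|$ is $o_P(n^{-1/4})$.*

**Assumption 3.3** (Stability). *For every $k$, $\operatorname{Var}_P(\Delta_k)=o_P(1)$.*

Assumption 3.1 says that the target and limiting variance exist, and that the weight belongs to the space in which its error is measured. The first two rates are those of VCU. The third holds for the empirical frequency used in its proof.

That proof also invokes $\|\hat\phi_0-\phi_0\|_{L_2(P)}\to0$, where $\hat\phi_0$ is the fitted version of $\phi_0$. This implies Assumption 3.3, because

$$
\Delta_k=\hat e_k(\hat\phi_0-\phi_0)+(\hat e_k-e)\phi_0+\text{constant}.
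$$

## 4 Methodology

Section 4.1 states the theorem and the identity behind it. Section 4.2 describes when stability requires no separate check.

### 4.1 Efficiency from One Identity

We use the usual submodels of the nonparametric model, $dP_t=(1+tg)\,dP$ with $g$ bounded and $Pg=0$ (van der Vaart, 1998, Chapter 25; Kennedy, 2024, Section 3). Their scores $g$ are dense in $L_2^0(P)$, the space of centered square-integrable functions. Write $\psi_t$ for the target under $P_t$.

The *efficient influence function* is the unique $\varphi\in L_2^0(P)$ with $\frac{d}{dt}\psi_t|_{t=0}=P[g\varphi]$ for every $g$. An estimator is *regular* if, when sampling from $P_t$ with $t=n^{-1/2}$, the error $\sqrt n(\hat\psi-\psi_t)$ has a limit law independent of $g$. It is *efficient* if that law is $\mathcal N(0,P\varphi^2)$.

**Theorem 4.1** (Main theorem, corrected). *Under Assumptions 3.1–3.3, the efficient influence function of $\psi$ in the nonparametric model is $\phi$. With $\bar e=\sum_k(n_k/n)\hat e_k$,*

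$$
\hat\psi-\psi=\mathbb P_n\phi+\frac{\psi}{e}(\mathbb P_nF-\bar e)+o_P(n^{-1/2}). \tag{3}
$$

*In particular:*

*(a) If $\bar e=\mathbb P_nF+o_P(n^{-1/2})$, then*

$$
\sqrt n(\hat\psi-\psi-\mathbb P_n\phi)\xrightarrow{P}0,\qquad
\sqrt n(\hat\psi-\psi)\rightsquigarrow\mathcal N(0,P\phi^2),
$$

*and $\hat\psi$ is regular and efficient.*

*(b) If $\hat e_k=e$ for all $k$, the two displayed limits hold with $\phi_0$ in place of $\phi$.*

Case (a) covers full-sample and within-fold frequencies, for which $\bar e=\mathbb P_nF$. It also covers out-of-fold frequencies when fold sizes differ by at most one, since each observation then has weight $n^{-1}+O(n^{-2})$ in $\bar e$. Case (b) gives the two limits printed in VCU.

The proof uses the residuals

$$
U=F-Df,\qquad W=D(Y-\mu).
$$

By the definitions of $f$ and $\mu$, we have $\mathbb E[U\mid S]=\mathbb E[W\mid S]=0$. For any functions $\delta,h$ of $S$, multiplying out gives

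$$
\boxed{\,H(\mu+\delta,f+h)=e\phi+U\delta+Wh-D\delta h.\,} \tag{4}
$$

The first three terms on the right have mean zero whenever they are integrable. We apply (4) twice: to $H(\mu_t,f)$, where $\mu_t$ is the regression under $P_t$, and to $H(\hat\mu_k,\hat f_k)$.

### 4.2 Conditions on the Nuisance Components

If the outcome and its predictions are uniformly bounded, Assumption 3.3 follows from Assumptions 3.1 and 3.2. This includes the binary outcomes and probabilistic classifiers in VCU's experiments.

Alternatively, if $Df$ and $W$ have finite fourth moments, Theorem 4.1 holds without Assumption 3.3. Nothing is then required of the learners beyond their rates. Appendix B proves both facts; the main proof uses neither.

## 5 Counterexamples

Three examples account for the differences between our statements and the printed ones.

### 5.1 Centering of the Influence Function

Let $Y\equiv y_0=1$, and use the true $\mu,f$ with $\hat e_k=\mathbb P_nF$. Then $\hat\psi=\psi=1$ whenever a factual episode is observed. Yet the printed limiting variance is $P\phi_0^2=(1-e)/e>0$.

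More generally, $P[F\phi]=0$, so (1) gives

$$
P\phi_0^2=P\phi^2+\psi^2\,\frac{1-e}{e}.
$$

When $\psi\ne0$, no estimator can both have the printed limit and be efficient. The discrepancy is the $O_P(n^{-1/2})$ normalization term that VCU's proof treats as $o_P(n^{-1/2})$.

### 5.2 Rates Without Stability

Fix $2\le q<4$ and $1/3<\alpha<1/(q-1)$. Let $S$ be uniform on $(0,1)$, with constant video and co-actions. Let the action be binary with $P(A^i=a'\mid S)=S^\alpha$. Let the potential outcomes be independent fair coins, independent of $(S,A^i)$, and take $y_0=1$. Then

$$
\mu=\tfrac12,\qquad f=\frac{1-S^\alpha}{2S^\alpha},\qquad
P[Df^q]\le\int_0^1s^{-\alpha(q-1)}\,ds<\infty,
$$

so Assumption 3.1 holds. Choose $\hat f_k=f$, $\hat e_k=\mathbb P_nF$ and $\hat\mu_k=\mu+\delta$, where $\delta=n^{1/4}\mathbb I\{S\le n^{-3/4}\}$.

Since $P(D=1,S\le n^{-3/4})=o(1/n)$, we have $\|\delta\|_D=o(n^{-1/4})$, and Assumption 3.2 holds. For the same reason, with probability tending to one no observation has $D=1$ and $S\le n^{-3/4}$. The number with $F=1$ and $S\le n^{-3/4}$ is binomial with mean asymptotic to $n^{1/4}/2$. Hence $\sqrt n\,\mathbb P_n[U\delta]\to1/2$ in probability, and (4) gives

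$$
\sqrt n(\hat\psi-\psi)=\frac{\sqrt n\,\mathbb P_n[e\phi+U\delta]}{\mathbb P_nF}
\rightsquigarrow\mathcal N\Big(\frac1{2e},\,P\phi^2\Big).
$$

The rates alone therefore do not suffice, and the fourth moment of $Df$ in Section 4.2 cannot be replaced by a lower moment.

### 5.3 Separability of Scene and Video

Let the scene and co-actions be constant. Let $A^i$ and the potential outcomes $Y(0),Y(1)$ be independent fair coins, and set $V=Y(1-A^i)$. Then $V$ is independent of $(Y,A^i)$, and all five causal assumptions of VCU hold.

For $a_0=0$ and $a'=y_0=v=1$, however, the counterfactual mean is $1$ while $\psi=1/2$. Separability must also cover the unobserved potential outcome. VCU's identification proof uses it in this way, and Proposition A.1 states it explicitly.

## 6 Conclusion

Identity (4) supplies both halves of the efficiency theorem. At the fitted nuisances, its only biased term is a product of errors. At the perturbed regression and original weight, that product vanishes and the derivative can be read off. Keeping the normalizer explicit also determines the correct centering.

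## 7 Discussion

Like VCU, we claim efficiency in the nonparametric model. Imposing $V\perp\!\!\!\perp(Y,A^i,A^{-i})\mid S$ as a known restriction can lower the bound. To see this on a finite sample space, write $F=BG$, where $B=\mathbb I\{V=v\}$ and $G$ indicates the remaining factual conditions. Set

$$
C=(B-\mathbb E[B\mid S])(G-\mathbb E[G\mid S])(\mu-\psi)/e.
$$

Then $C$ is orthogonal to every sum of a function of $(S,V)$ and a function of $(S,Y,A^i,A^{-i})$. All scores of the restricted model have this form, as does $\phi-C$. Thus $\phi-C$ represents the derivative there and has variance $P\phi^2-PC^2$.

The theorem also inherits the requirement $e>0$. It does not cover conditioning on an exact video that has probability zero.

# A Technical Appendix

We first connect $\psi$ to the causal question and then prove Theorem 4.1.

## A.1 Identification

**Proposition A.1** (Identification). *Let $Y=Y(A^i)$, with $Y(a')$ integrable, and let Assumption 3.1 hold. Suppose that, given $(S,A^{-i})$, the action $A^i$ is independent of $(Y(a_0),Y(a'))$ and these two outcomes are independent of each other. Suppose also that $V\perp\!\!\!\perp(Y(a'),Y,A^i,A^{-i})\mid S$. Then $\mathbb E[Y(a')\mid F=1]=\psi$.*

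*Proof.* The argument is that of VCU. Given $(S,A^{-i})$, the variables $A^i,Y(a_0),Y(a')$ are mutually independent. Dropping $V$ by separability and then using this independence,

$$
\begin{aligned}
\mathbb E[Y(a')\mid S,F=1]
&=\mathbb E[Y(a')\mid S,A^{-i}=a^{-i},A^i=a_0,Y(a_0)=y_0]\\
&=\mathbb E[Y(a')\mid S,A^{-i}=a^{-i},A^i=a']=\mu(S).
\end{aligned}
$$

Average over $S$ given $F=1$. ∎

## A.2 Estimator efficiency

For integrability, note that $|U|=F+Df$, so $P|U\delta|=2P[Df|\delta|]$ for every function $\delta$ of $S$.

**Proposition A.2** (Efficient influence function). *Under Assumption 3.1, $\psi_t-\psi=tP[g\phi]+O(t^2)$ for every bounded centered $g$. Hence $\phi$ is the efficient influence function.*

*Proof.* For $|t|\,\|g\|_\infty\le1/2$, Bayes' rule gives

$$
\delta_t:=\mu_t-\mu=\frac{t\,\mathbb E[g(Y-\mu)\mid S,D=1]}{\mathbb E[1+tg\mid S,D=1]}.
$$

Thus $P|U\delta_t|\le4|t|\,\|g\|_\infty P|fW|=O(|t|)$, since $fW=eD\phi$ is integrable.

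Now consider $H(\mu_t,f)$. By (4) it equals $e\phi+U\delta_t$, so its mean under $P$ is zero. Under $P_t$ the regression $\mu_t$ is correct, so the residual term in $H$ averages to zero and the mean is $(P_tF)(\psi_t-\psi)$. Subtracting the two means,

$$
(P_tF)(\psi_t-\psi)=t\,P[g(e\phi+U\delta_t)]=te\,P[g\phi]+O(t^2).
$$

Divide by $P_tF=e+O(|t|)$. ∎

**Proposition A.3** (Asymptotic linearity and semiparametric efficiency). *Under Assumptions 3.1–3.3, expansion (3) and conclusions (a) and (b) of Theorem 4.1 hold.*

*Proof.* Fix a fold and put

$$
\delta=\hat\mu_k-\mu,\qquad h=\hat f_k-f=\hat e_k(\hat\gamma_k-\gamma)+(\hat e_k-e)\gamma .
$$

Both are $o_P(n^{-1/4})$ in $\|\cdot\|_D$, and both are fixed given the data $\mathcal T_k$ outside the fold. By (4), $\Delta_k=U\delta+Wh-D\delta h$. The first and last terms are integrable by Cauchy–Schwarz, and the middle one is integrable when $\Delta_k$ is. Therefore $P\Delta_k=-P[D\delta h]$, and

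$$
\mathbb E\big[n_k(\mathbb P_k\Delta_k)^2\mid\mathcal T_k\big]
=\operatorname{Var}_P(\Delta_k)+n_k(P\Delta_k)^2
\le\operatorname{Var}_P(\Delta_k)+n\|\delta\|_D^2\|h\|_D^2=o_P(1).
$$

The conditional Markov inequality gives

$$
\mathbb P_k\Delta_k=o_P(n^{-1/2}). \tag{5}
$$

By definition (2),

$$
\hat e_k(\hat\psi_k-\psi)=e\,\mathbb P_k\phi+\psi(\mathbb P_kF-\hat e_k)+\mathbb P_k\Delta_k .
$$

The right side and $1/\hat e_k-1/e$ are both $o_P(n^{-1/4})$, so dividing the right side by $e$ instead of $\hat e_k$ costs $o_P(n^{-1/2})$. Averaging over folds proves (3). The limits in (a) and (b) follow from (1) and the central limit theorem.

For regularity in case (a), we use the standard second-moment contiguity argument. Let $t=n^{-1/2}$. The likelihood ratio $dP_t^n/dP^n$ has second moment $(1+Pg^2/n)^n\le\exp(Pg^2)$. By Cauchy–Schwarz, events of vanishing probability under $P^n$ also have vanishing probability under $P_t^n$. The linear expansion therefore persists under $P_t^n$. Since $P_t\phi=tP[g\phi]$, Proposition A.2 gives

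$$
\sqrt n(\hat\psi-\psi_t)=\sqrt n(\mathbb P_n-P_t)\phi+o_{P_t^n}(1)\rightsquigarrow\mathcal N(0,P\phi^2).
$$

The last step is Lindeberg's theorem, which applies because $\phi\in L_2(P)$ and $dP_t/dP\to1$ uniformly. Thus $\hat\psi$ is regular and efficient. ∎

This completes the proof of Theorem 4.1.

# B Removing the Stability Assumption

**Proposition B.1** (Bounded predictions or fourth moments). *Let Assumptions 3.1 and 3.2 hold.*

*(i) If $|Y|\le M$ and $|\hat\mu_k|\le M$ for a constant $M$, then Assumption 3.3 holds.*

*(ii) If $P[Df^4]+PW^4<\infty$, then Theorem 4.1 holds without Assumption 3.3.*

*Proof.* Take $\delta,h$ as in Proposition A.3.

(i) Write $\Delta_k=U\delta+D(Y-\hat\mu_k)h$. The second term has $L_2(P)$ norm at most $2M\|h\|_D=o_P(1)$. For the first, and any $L>0$,

$$
P[U^2\delta^2]=P[D(f+f^2)\delta^2]
\le(L+L^2)\|\delta\|_D^2+4M^2P[D(f+f^2)\mathbb I\{f>L\}].
$$

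Let $n\to\infty$ and then $L\to\infty$.

(ii) Stability was used only to obtain (5). The inequality of von Bahr & Esseen (1965) states that independent centered variables satisfy $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ for $1\le p\le2$. With $p=4/3$, an average of $n_k$ independent copies of a centered $X$ therefore has $L_{4/3}$ norm at most $2n_k^{-1/4}\|X\|_{4/3}$. Hölder's inequality gives

$$
\|Wh\|_{4/3}\le\|W\|_4\|h\|_D
$$

and

$$
\|U\delta\|_{4/3}=\big(P[D(f+f^{4/3})|\delta|^{4/3}]\big)^{3/4}
\le\big(P[D(f+f^{4/3})^3]\big)^{1/4}\|\delta\|_D .
$$

Apply these bounds to the centered terms $U\delta$ and $Wh$, and Cauchy–Schwarz to $D\delta h$. For a constant $c$ depending only on $P$,

$$
\mathbb E\big[|\mathbb P_k\Delta_k|\mid\mathcal T_k\big]
\le c\,n_k^{-1/4}\big(\|\delta\|_D+\|h\|_D\big)+\|\delta\|_D\|h\|_D=o_P(n^{-1/2}).
$$

The conditional Markov inequality gives (5). ∎
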